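# Restoring small-time null controllability of the stochastic Grushin equation by a deterministic stationary potential: the threshold γ = 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Wu, Lu and Wang proved that the stochastic Grushin equation with an inverse-square singularity is null controllable when the drift control acts on a strip touching the degeneracy line and the diffusion control acts everywhere. We ask how far a bounded, deterministic, time-independent potential can replace the touching condition. For degeneracy exponent $1\le\gamma<3$, we construct arbitrarily small smooth potentials that give null controllability in every time from every nonempty open set. For a control set at positive distance from the line, we prove that no such potential gives null controllability in any time if $\gamma>3$, or in small time if $\gamma=3$. For these sets, the best exponent attainable in the spectral inequality is $(1+\gamma)/4$ when $\gamma>1$, and the best exponent in the small-time cost is $(1+\gamma)/(3-\gamma)$ when $1<\gamma<3$. Both are attained up to an arbitrarily small loss.

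## 1 Introduction

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions and carrying a real Brownian motion $B$. Put $I=(0,1)^2$, and let $\omega\subset I$ be nonempty and open. We study the system

$$
\begin{cases}
du-u_{xx}dt-x^{2\gamma}u_{yy}dt-\dfrac{\sigma}{x^2}u\,dt=(\alpha u+g\mathbf 1_\omega)dt+(\beta u+G)dB(t)&\text{in } I\times(0,T),\\
u=0&\text{on }\partial I\times(0,T),\\
u(0)=u_0&\text{in } I.
\end{cases}\tag{1.1}
$$

Throughout, $\gamma\ge1$, $0\le\sigma\le\frac14$, and $\beta$ is bounded and progressively measurable. The potential $\alpha\in L^\infty(I)$ is real, **deterministic and independent of time**.

The system is *null controllable in time $T$* if every $u_0\in L^2(\Omega,\mathcal F_0,\mathbb P;L^2(I))$ can be driven to $u(T)=0$ by square integrable adapted controls $(g,G)$. The *cost* $K(T)\in(0,\infty]$ is the least constant for which this is always possible with
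$$\mathbb E\int_0^T\|g\|_{L^2(\omega)}^2dt\le K(T)^2\,\mathbb E\|u_0\|_{L^2(I)}^2 .$$

For $\sigma<\frac14$, Yan, Wu, Lu and Wang [20] proved null controllability for all $T$, all $\gamma>0$ and all bounded adapted coefficients when $\omega=(0,a)\times(0,1)$. Their proof uses that $\omega$ touches the line $\{x=0\}$. It avoids Fourier decomposition in $y$, so it allows potentials that couple different Fourier modes. This suggests the following question.

**Problem.** Suppose that $\omega$ is at positive distance from $\{x=0\}$. For which $\gamma$ is there a potential $\alpha(x,y)$ such that (1.1) is still null controllable in every time?

Without a potential, the threshold is $\gamma=1$. For the deterministic equation with $\sigma=0$, controlled from a vertical strip away from the line, Beauchard, Cannarsa and Guglielmi [2] found null controllability in every time for $\gamma<1$, a positive minimal time for $\gamma=1$, and no null controllability for $\gamma>1$. See [3, 11] for the role of the geometry. The singular case was begun in [5], and Vanlaere [18, 19] established the same trichotomy for it. The whole space is treated in [8].

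Boulard, Hayat and Trélat [4] removed the separation of variables on almost-Riemannian surfaces. In [4, Section 5.4] they show that the obstruction at higher step persists for coefficients of sufficiently low tangential Gevrey order, and they note that their arguments give no converse. In the model case the obstruction comes from eigenfunctions of energy $\Lambda$ whose norm on $\omega$ is at most $\exp(-c\Lambda^{(1+\gamma)/2})$. These also show that the tunneling estimate of Laurent and Léautaud [12] is optimal.

We show that a small smooth potential can halve this exponent, and that no bounded potential can do better. We know of no earlier work in which a stationary potential removes the obstruction, or in which an obstruction is proved for all bounded stationary potentials.

Write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_U$ for the norm of $L^2(U)$, and $I_r=(r,1)\times(0,1)$. Let $A$ be the Friedrichs extension of $-\partial_x^2-x^{2\gamma}\partial_y^2-\sigma x^{-2}$ from $C_c^\infty(I)$. Set
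$$H=A-\alpha+c_0,\qquad c_0=\|\alpha\|_{L^\infty(I)} .$$
Let $E_\Lambda$ be the span of the eigenfunctions of $H$ with eigenvalue at most $\Lambda$. Let $\mathcal C(\Lambda)$ be the best constant in the spectral inequality
$$\|f\|\le\mathcal C(\Lambda)\|f\|_\omega,\qquad f\in E_\Lambda .$$

To define the example, fix a nonzero $\rho\in C_c^\infty(\frac12,1)$ with $\rho\ge0$. For a sequence $\xi=(\xi_k)$ of signs, put
$$W(x,y)=2\sum_{k\ge2}\xi_k\,\theta(k)\,\rho(k^8x)\cos(\pi ky),\qquad \theta(k)=e^{-(\log k)^2}.\tag{1.2}$$
Then $W\in C^\infty(\overline I)$, and $W$ vanishes to infinite order on $\{x=0\}$. "Almost every $\xi$" refers to independent fair signs. They are chosen once and have no relation to $B$.

**Theorem 1.1.** *Let $\gamma\ge1$ and $0\le\sigma\le\frac14$. For almost every $\xi$ the following holds. Let $\alpha=\varepsilon W+\alpha_0$, where $\varepsilon\ne0$ and $\alpha_0\in L^\infty(I)$ vanishes in a strip $\{x<x_0\}$, $x_0>0$. Then, for every nonempty open $\omega\subset I$ and every $\delta>0$, there is $C$ such that*
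$$\mathcal C(\Lambda)\le C\exp\big(\Lambda^{\frac{1+\gamma}{4}+\delta}\big),\qquad\Lambda\ge1.\tag{1.3}$$
*If moreover $\gamma<3$, then (1.1) is null controllable for every $T>0$ and every $\beta$, and*
$$K(T)\le C\exp\big(CT^{-\frac{1+\gamma}{3-\gamma}-\delta}\big),\qquad 0<T\le1.\tag{1.4}$$

**Remark 1.1.** We may use $\alpha_0$ to cancel finitely many terms of (1.2). Thus $\alpha$ can be arbitrarily small in $C^\infty(\overline I)$ and supported in an arbitrarily thin strip along $\{x=0\}$. It satisfies no uniform Gevrey bound in $y$, which is consistent with [4].

The second result is the matching lower bound.

**Theorem 1.2.** *Let $\gamma>1$, $0\le\sigma\le\frac14$ and $\omega\subset I_a$ with $0<a<1$. There is $c=c(a,\gamma)>0$ such that, for every real $\alpha\in L^\infty(I)$,*
$$\mathcal C(\Lambda)\ge\exp\big(c\Lambda^{\frac{1+\gamma}4}\big)\quad\text{for all large }\Lambda.\tag{1.5}$$
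*Moreover, for every $\beta$:*

1. *if $\gamma>3$, then (1.1) is not null controllable in any time;*
2. *if $\gamma=3$, then (1.1) is not null controllable in time $T<c$;*
3. *if $\gamma<3$, then $K(T)\ge\exp\big(cT^{-\frac{1+\gamma}{3-\gamma}}\big)$ for all small $T$.*

**Remark 1.2.** For $\gamma\ge1$, the answer to the Problem is therefore: exactly when $\gamma<3$. We do not decide whether some potential gives null controllability in large time when $\gamma=3$.

**Remark 1.3.** Since $\alpha$ is deterministic and $G$ acts everywhere, both theorems are equivalent to their counterparts for the deterministic Grushin equation (Lemma 2.2). If $\beta$ does not depend on $(x,y)$, one can take $G=0$ in Theorem 1.1.

The exponent comes from a count. The space $E_\Lambda$ has dimension at least $c\Lambda^{(1+\gamma)/2}$, whereas only about $k^2$ independent quantities can reach $\omega$ with attenuation $e^{-k}$. These correspond to $k$ Fourier modes in $y$ and $k$ powers of $H$. The potential (1.2) makes nearly full use of them. In each short spectral window it couples the trapped high modes to low modes through a well-conditioned random matrix.

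Several tools are borrowed. The elliptic extension of sums of eigenfunctions comes from [9, 13]. Lemma 3.5 follows the treatment of random Toeplitz matrices in compressed sensing [16]. The comparison of determinants in Section 5 is in the spirit of the dimension count for harmonic functions in [14] and of the instability arguments in [10].

Section 2 collects properties of $A$ and reduces (1.1) to an observability inequality. Section 3 contains the two main estimates. Theorems 1.1 and 1.2 are proved in Sections 4 and 5.

## 2 Well-posedness and reduction to observability

Functions are real valued unless a complex parameter appears. Define $b\in[1,2]$ by $\sigma=\frac b2(1-\frac b2)$. The quadratic form of $A$ is
$$\mathfrak a(v)=\int_I\Big(x^b\big|\partial_x(x^{-b/2}v)\big|^2+x^{2\gamma}v_y^2\Big)dx\,dy .$$
Integrating from $x=1$ and using $x^b\int_x^1t^{-b}dt\le1$, we obtain
$$\|v\|^2_{I\setminus I_r}\le r\,\mathfrak a(v),\qquad 0<r\le1.\tag{2.1}$$
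Hence $H\ge A\ge1$. By (2.1) and Rellich's theorem on $I_r$, both operators have compact resolvent. Since $-A$ generates a contraction semigroup, (1.1) has a unique mild solution in $L^2_{\mathcal F}(\Omega;C([0,T];L^2(I)))$.

If $v$ belongs to the form domain and vanishes for $x<r$, then
$$\|v_x\|^2+r^{2\gamma}\|v_y\|^2\le\mathfrak a(v)+r^{-2}\|v\|^2.\tag{2.2}$$
If $v\in D(A)$ and $\zeta=\zeta(x)$ is Lipschitz and vanishes near $0$, integration by parts gives
$$\mathfrak a(\zeta v)\le\langle Hv,\zeta^2v\rangle+\|\zeta'v\|^2.\tag{2.3}$$
Together these imply
$$\|v_x\|_{I_{2r}}\le C\big(r^{-1}\|v\|_{I_r}+\|Hv\|_{I_r}\big),\qquad v\in D(A).\tag{2.4}$$

We expand $v=\sum_{n\ge1}v_n(x)\sqrt2\sin(\pi ny)$, and set $v_0=0$ and $v_{-n}=-v_n$. Let $A_n$ be the Friedrichs realization of $-\partial_x^2-\sigma x^{-2}+(\pi n)^2x^{2\gamma}$ on the half-line $(0,\infty)$. If $v\in D(A)$ vanishes near $x=1$, then $v_n\in D(A_n)$ and $(Av)_n=A_nv_n$.

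**Lemma 2.1.** *The spectrum of $A_n$ consists of the numbers $\ell_m(\pi n)^{2/(1+\gamma)}$, $m\ge1$, where $\ell_m$ is increasing, independent of $n$, and at least $c\,m^{2\gamma/(1+\gamma)}$. Moreover,*
$$\mathfrak a(v)\ge\ell_1\sum_{n\ge1}(\pi n)^{\frac2{1+\gamma}}\|v_n\|^2,\tag{2.5}$$
*and $\dim E_\Lambda\ge c(\gamma)\Lambda^{(1+\gamma)/2}$ for all large $\Lambda$.*

**Proof.** By scaling, the $\ell_m$ are the eigenvalues of $-\partial_x^2-\sigma x^{-2}+x^{2\gamma}$, whose spectrum is discrete and positive. The $m$-th eigenfunction has $m-1$ zeros. They lie where the potential is below $\ell_m$, hence in $(0,C\ell_m^{1/(2\gamma)})$.

By the one-dimensional form of $A\ge1$, translated and rescaled, consecutive zeros are at least $\ell_m^{-1/2}$ apart. This gives the lower bound for $\ell_m$. Inequality (2.5) follows by extending each $v_n$ by zero.

For the last claim, fix a nonzero $\varphi\in C_c^\infty(0,1)$. Apply the min–max principle to the span of the functions $\varphi(x/l)\sin(\pi ny)$, $n\le l^{-1-\gamma}$, where $l=C\Lambda^{-1/2}$ and $C$ is large. $\square$

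Let $K_0(T)\in(0,\infty]$ be the best constant in
$$\|e^{-TH}f\|^2\le K_0(T)^2\int_0^T\|e^{-tH}f\|_\omega^2\,dt,\qquad f\in L^2(I).\tag{2.6}$$

**Lemma 2.2.** *System (1.1) is null controllable in time $T$ if and only if $K_0(T)<\infty$. Moreover, $K_0(T)\le K(T)\le e^{c_0T}K_0(T)$.*

**Proof.** By the usual duality, both assertions hold for the deterministic system
$$\bar u_t+(A-\alpha)\bar u=\bar g\mathbf 1_\omega .$$
If $(g,G)$ drives a deterministic $u_0$ to zero in (1.1), then $\bar u=\mathbb Eu$ and $\bar g=\mathbb Eg$ solve this system, with $\bar u(T)=0$ and no larger control norm.

Conversely, apply the linear minimal-norm control operator of the deterministic system to each realization of $u_0$. The resulting $\bar u$ and $\bar g$ are $\mathcal F_0$-measurable, and $(u,g,G)=(\bar u,\bar g,-\beta\bar u)$ solves (1.1). $\square$

If $\beta$ does not depend on $(x,y)$, one may instead multiply $\bar u$ and $\bar g$ by $\exp(\int_0^t\beta\,dB-\frac12\int_0^t\beta^2ds)$ and take $G=0$. This justifies Remark 1.3.

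## 3 Two estimates for the Grushin operator with a potential

Fix $0<\delta<\frac12$, and put
$$L(\mu)=\mu^{\frac{\gamma-1}2+\delta},\qquad r(\mu)=L(\mu)^{-1/\gamma}.$$
The first estimate carries smallness from $\omega$ to $I_{r(\mu)}$ at energies up to $\mu^2$, and holds for every bounded potential. The second shows that, for the potential (1.2), a short spectral cluster cannot be very small on $I_{r(\mu)}$.

In Sections 3 and 4, the constants $c,C>0$ may depend on $\gamma,\sigma,\delta,\omega$ and the potential. They do not depend on the large parameters, on summation indices, or on the functions being estimated.

### 3.1 Carleman estimate and propagation of smallness

**Theorem 3.1.** *Let $\alpha\in L^\infty(I)$, let $M$ be large, and put $L=L(M)$. Suppose that*
$$f\in E_{M^2},\qquad\|f\|=1,\qquad\|f\|_\omega\le\exp(-M^{1+2\delta}L).\tag{3.1}$$
*Then*
$$\|\cos(t\sqrt H)f\|_{I_{r(M)}}\le e^{-\sqrt M}\qquad\text{for }|t|\le M^\delta L.$$

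The proof uses a Carleman estimate with an additional variable $s\in\mathbb R$.

**Lemma 3.2.** *Let $\nu>1+\gamma$. There is $C_*$ with the following property. Suppose that $0<r<\frac12$, $Mr\ge1$ and $\tau r^{\nu-1}\ge C_*M$. Put*
$$\phi(s,x)=\tau x^\nu-3M\sqrt{r^2+s^2}.$$
*If $U$ is supported in $\{r\le x\le\frac78\}$, vanishes for $y\in\{0,1\}$, and satisfies $e^\phi U\in H^2(\mathbb R\times I)$, then*
$$\|e^\phi U\|_{\mathbb R\times I}\le\|e^\phi(\partial_s^2-H)U\|_{\mathbb R\times I}.$$

**Proof.** Let $\mathcal P=\partial_s^2+\partial_x^2+x^{2\gamma}\partial_y^2$ and $z=e^\phi U$. Then $e^\phi\mathcal PU=P_1z+P_2z$, where
$$P_1=\mathcal P+\phi_s^2+\phi_x^2,\qquad P_2=-2\phi_s\partial_s-2\phi_x\partial_x-\phi_{ss}-\phi_{xx}.$$
Put $\varrho=\phi_x/x$, so that $\phi_{xx}=(\nu-1)\varrho$. Integration by parts gives
$$
\begin{aligned}
2\langle P_1z,P_2z\rangle&=\int 4\phi_{xx}z_x^2+4\phi_{ss}z_s^2-4\gamma\varrho x^{2\gamma}z_y^2+\big(4\phi_{xx}\phi_x^2+4\phi_{ss}\phi_s^2-\phi_{xxxx}-\phi_{ssss}\big)z^2,\\
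-\langle P_1z,\varrho z\rangle&=\int\varrho\big(z_s^2+z_x^2+x^{2\gamma}z_y^2\big)-\big(\varrho\phi_x^2+\varrho\phi_s^2+\tfrac12\varrho''\big)z^2 .
\end{aligned}
$$
Choose $\gamma'\in(\gamma,\nu-1)$, and add $4\gamma'$ times the second identity to the first. The coefficients of $z_x^2$ and $z_y^2$ are then positive. The coefficient of $z_s^2$ is $4(\gamma'\varrho+\phi_{ss})$, and that of $z^2$ is
$$4(\nu-1-\gamma')\varrho\phi_x^2+4(\phi_{ss}-\gamma'\varrho)\phi_s^2-\phi_{xxxx}-\phi_{ssss}-2\gamma'\varrho''.$$

Since $\nu>2$, for $x\ge r$ we have
$$\phi_x\ge C_*M,\qquad\varrho\ge C_*M/r,\qquad x\phi_x\ge C_*.$$
On the other hand,
$$|\phi_s|\le3M,\qquad|\phi_{ss}|\le 3M/r,\qquad|\phi_{ssss}|\le CM/r^3,\qquad|\phi_{xxxx}|+|\varrho''|\le C\varrho/x^2 .$$
Thus, for large $C_*$,
$$c\int\varrho\phi_x^2z^2\le2\langle P_1z,P_2z-2\gamma'\varrho z\rangle\le\|e^\phi\mathcal PU\|^2+4\gamma'^2\|\varrho z\|^2 .$$
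The last term is absorbed because $\varrho\le\phi_x^2/C_*$. Finally, $\varrho\phi_x^2\ge C_*^3x^{-4}$, while $\mathcal P-(\partial_s^2-H)$ is multiplication by a function bounded by $Cx^{-2}$. Increasing $C_*$ completes the proof. $\square$

We also use the interior stability of the elliptic Cauchy problem [1, Theorem 1.7], in the following form. Let $D\subset\mathbb R^3$ be a box, $\Sigma$ a disc inside one of its faces, and $D'\Subset D$. Let $\Phi\in H^1(D)$ solve a uniformly elliptic divergence-form equation with symmetric Lipschitz principal coefficients and a bounded potential. If $\Phi=0$ on $\Sigma$ and its conormal derivative has $L^2(\Sigma)$ norm at most $\eta$, then
$$\|\Phi\|_{D'}\le C\eta^{c}\big(\|\Phi\|_D+\eta\big)^{1-c}.\tag{3.2}$$
Here $C$ and $c\in(0,1)$ are independent of $\Phi$ and $\eta$.

**Proof of Theorem 3.1.** Put $\tau=M^{1+\delta}L$ and $J=\lceil3\tau\rceil$.

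*Step 1: powers of $H$ on a fixed strip.* We may assume that $\omega$ is a disc with closure in $I_{a'}$, where $0<a'<\frac14$. The entire function $\Phi(s)=H^{-1/2}\sinh(s\sqrt H)f$ satisfies
$$\Phi''=H\Phi,\qquad\Phi(0)=0,\qquad\Phi'(0)=f.$$
Reflect $\Phi$ oddly, and the coefficients evenly, across $y=0$, $y=1$ and $x=1$. Then (3.2) applies in $D=(0,3)\times(a',2-a')\times(-1,2)$. Since $\|\Phi\|_D\le Ce^{3M}$, it gives
$$\|\Phi\|_{(1,2)\times I_{1/4}}\le\exp(-cM^\delta\tau).$$

Let $\Psi(s)=\int_1^s\Phi$. The subharmonic function $\log\|\Psi(s)\|_{I_{1/4}}$ is at most $-cM^\delta\tau$ on $[1,2]$, and at most $CM$ on the complex disc $|s|\le3$. By the two-constants theorem it is at most $-c'M^\delta\tau$ for $|s|\le1$. Since $\Psi^{(2j+2)}(0)=H^jf$, Cauchy's inequality yields
$$\|H^jf\|_{I_{1/4}}\le(2j+2)!\exp(-c'M^\delta\tau).$$
We use this for $j\le J$, and $\|H^jf\|\le M^{2j}$ for $j>J$. The result is
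$$\|H^jf\|_{I_{1/4}}\le4^{-J}(2M)^{2j},\qquad j\ge0.\tag{3.3}$$

*Step 2: approach to the degeneracy line.* Fix $|t|\le M^\delta L=\tau/M$, and put
$$F(s)=\cosh(s\sqrt H)\cos(t\sqrt H)f=\tfrac12\sum_\pm\cosh\big((s\pm it)\sqrt H\big)f .$$
For real $s$ and $j=0,1$, the spectral theorem and (3.3) give
$$\|H^jF(s)\|\le M^{2j}e^{M|s|},\qquad\|H^jF(s)\|_{I_{1/4}}\le4^{-J}(2M)^{2j}e^{2M|s|+2\tau}.\tag{3.4}$$

Take $r=r(M)/3$ and $\nu=1+\gamma+\delta$. For large $M$ we have $r\ge M^{-1/2}$, so
$$\tau r^{\nu-1}=3^{-\gamma}M^{1+\delta}r^\delta\ge cM^{1+\delta/2}.$$
Thus Lemma 3.2 applies. The number $X=\tau r^\nu$ satisfies
$$X\ge cM^{\delta/2}Mr\ge cM^{(1+\delta)/2},\qquad X=o(\tau).$$

Let $\zeta(x)$ be a standard cutoff supported in $[r,\frac78]$ and equal to $1$ on $[2r,\frac34]$. Then $(\partial_s^2-H)(\zeta F)=2\zeta'F_x+\zeta''F$. By Lemma 3.2, (2.4) and (3.4),
$$\|e^\phi\zeta F\|_{\mathbb R\times I}\le M^C\big(e^{2^\nu X}+4^{-J}e^{3\tau}\big)\le2M^Ce^{2^\nu X}.$$
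For $|s|\le r$ and $x\ge3r$ we have $\phi\ge3^\nu X-5Mr$. Also $3^\nu-2^\nu>5$. Using (3.4) directly for $x>\frac34$, we get
$$\|F\|_{(0,r)\times I_{3r}}\le e^{-4X}.$$
Finally, average over $0<s<e^{-2X}$, where $\|F'(s)\|\le CM$. This gives
$$\|F(0)\|_{I_{3r}}\le e^{-3X}+CMe^{-2X}\le e^{-\sqrt M}.\qquad\square$$

### 3.2 Estimate for spectral clusters

In this subsection $\mu$ is large, and
$$L=L(\mu),\qquad r=r(\mu),\qquad\Delta=\mu/L .$$

**Theorem 3.3.** *For almost every $\xi$ and every $\alpha$ as in Theorem 1.1, the following holds for all large $\mu$. Let $h$ belong to the spectral subspace of $H$ for the interval $[\mu^2-\Delta/2,\mu^2+\Delta/2]$, and let $h^j=\Delta^{-j}(H-\mu^2)^jh$. Then*
$$\|h\|\le e^{(\log\mu)^3}\sup_{j\ge0}\|h^j\|_{I_r}.$$

Let $\lambda\in[\mu^2/2,\mu^2]$. Define three frequencies $p$, $n_0$ and $N$ by
$$p=\big\lfloor\mu^{\frac{1+\gamma+\delta}2}\big\rfloor,\qquad(1+2\gamma)(\pi n_0)^2(3r)^{2\gamma}=\frac{\mu^2}4,\qquad\ell_1(\pi N)^{\frac2{1+\gamma}}=4\mu^2 .$$
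Then $n_0$ is a constant multiple of $\mu^{\frac{1+\gamma}2+\delta}$, and $N$ is a constant multiple of $\mu^{1+\gamma}$. In particular,
$$\mu\le p\le C\mu^{-\delta/2}n_0.$$
We begin with one-dimensional estimates.

**Lemma 3.4.** *Let $z\in D(A_n)$ be supported in $[0,3r]$. Put*
$$V=(\pi n)^2x^{2\gamma},\qquad F=(A_n-\lambda)z,\qquad F_0=F+(\lambda-V)z,\qquad Z=x^{-b/2}z.$$

*(a) The limit $\operatorname{tr}z=Z(0+)$ exists, and*
$$|Z'(x)|\le x^{\frac{1-b}2}\|F_0\|_{(0,x)},\qquad|Z(x)-\operatorname{tr}z|\le2x^{\frac{3-b}2}\|F_0\|_{(0,x)} .$$

*(b) If $n\le N$, then $\|z\|\le C|\operatorname{tr}z|+C\mu^{-1}\|F\|$.*

*(c) If $n\le n_0$, then $\|z\|\le C\mu^{-1}\|F\|$.*

*(d) Let $n\le n_0$. Let $(z^j)_{j\ge0}$ be an $L^2$-bounded sequence in $D(A_n)$, supported in $[0,3r]$, and put $e^j=(A_n-\lambda)z^j-\Delta z^{j+1}$. Then*
$$\Big|\int x^{b/2}e^j\,dx\Big|\le C\mu^2\sup_{i\ge0}\int x^{b/2+2}|e^i|\,dx,\qquad j\ge0.$$

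**Proof.** (a) We have $-(x^bZ')'=x^{b/2}F_0$, so $x^bZ'$ has a limit at $0$. This limit is zero, because $\int x^bZ'^2<\infty$ and $b\ge1$. Integration and the Cauchy–Schwarz inequality give both bounds.

(b) Choose $x_*=c/\mu$, with $c\le\frac12$ so small that $V\le\lambda$ on $(0,x_*)$. By (a),
$$\|z\|_{(0,x_*)}\le x_*|\operatorname{tr}z|+x_*^2\|F_0\|_{(0,x_*)},\qquad\|F_0\|_{(0,x_*)}\le\|F\|+\mu^2\|z\|_{(0,x_*)}.$$
Put $X=\|F\|+\mu|\operatorname{tr}z|$. It follows that $\|F_0\|_{(0,x_*)}\le2X$, and then that
$$\mu\|z\|_{(0,x_*)}+\mu|z(x_*)|+|z'(x_*)|\le CX .$$

On $(0,1)$ the function $\tilde V=V-\sigma x^{-2}$ satisfies $\tilde V'\ge\max(\tilde V,0)$. The energy $E=z'^2+(\lambda-\tilde V)z^2$ satisfies $E'=-\tilde V'z^2-2Fz'$. Hence, for $x_*\le x\le1$,
$$E(x)+\int_{x_*}^x\tilde V'z^2\le Y:=CX^2+2\|F\|\,\|z'\|_{(x_*,1)} .$$
Since $E(1)=0$, we obtain
$$\int_{x_*}^1(z'^2+\lambda z^2)=\int_{x_*}^1(E+\tilde Vz^2)\le2Y .$$
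Absorbing the term containing $z'$ gives $\mu\|z\|\le CX$.

(c) Direct differentiation gives
$$\Big[x^{b+1}\big(Z'^2+(\lambda-V)Z^2\big)+bx^bZZ'\Big]'=x^b\Big[Z'^2+\big(\lambda-(1+2\gamma)V\big)Z^2\Big]-x^{b/2}F(2xZ'+bZ).$$
By (a), the bracket on the left vanishes at $0$. On $[0,3r]$ we have $(1+2\gamma)V\le\lambda/2$. Integration and the Cauchy–Schwarz inequality prove the claim.

(d) For $\zeta\in\mathbb C$, let $Y(x,\zeta)$ solve
$$Y''+\frac bxY'+(\lambda+\Delta\zeta-V)Y=0,\qquad Y(0)=1,\quad Y'(0)=0.$$
Volterra iteration shows that $Y$ exists and is entire in $\zeta$. For $|\zeta|\le2$ and $x\le3r$, the energy $E=|Y'|^2+(\lambda-V)|Y|^2$ satisfies
$$E'\le4\Delta|Y||Y'|\le CE.$$
Hence $|Y|\le C$. Integrating the equation twice gives $|Y-1|\le C\mu^2x^2$.

Write $x^{b/2}Y=\sum_{i\ge0}u_i(x)\zeta^i$, and put $u_{-1}=0$. As differential expressions, $(A_n-\lambda)u_i=\Delta u_{i-1}$. By Cauchy's inequality,
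$$|u_i-\mathbf 1_{i=0}\,x^{b/2}|\le C2^{-i}\mu^2x^{b/2+2}.\tag{3.5}$$
By (a), Green's formula has no boundary term at $0$. Therefore
$$\int u_ie^{j+i}=\Delta\int u_{i-1}z^{j+i}-\Delta\int u_iz^{j+i+1}.$$
The sum over $i\ge0$ telescopes to zero, and (3.5) gives (d). $\square$

The modes that need the potential are the resonant ones:
$$R=\{n>n_0:\ \operatorname{dist}(\lambda,\operatorname{spec}A_n)<2\Delta\}\subset(n_0,N].$$
We count them with Lemma 2.1. For fixed $m$, the condition $|\ell_m(\pi n)^{2/(1+\gamma)}-\lambda|<2\Delta$ confines $n$ to an interval of length at most $C\mu^\gamma L^{-1}m^{-\gamma}$. Together with $n>n_0\ge\mu$, it also forces $m\le C\mu$. Thus
$$d:=|R|\le C\mu+C\mu^\gamma L^{-1}\log\mu\le C\mu^{-\delta/2}p.\tag{3.6}$$

Put $\theta_1(k)=\theta(k)k^{-8(b+1)}$. Since $p\le C\mu^{-\delta/2}n_0$,
$$\frac{\theta(k)}{\theta(n)},\ \frac{\theta_1(k)}{\theta_1(n)}\in\Big[\frac12,2\Big]\qquad\text{for }n\in R,\ |k-n|\le p.\tag{3.7}$$
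Define the $p\times d$ matrix
$$\mathcal M_{qn}=\frac{\xi_{n-q}\theta_1(n-q)-\xi_{n+q}\theta_1(n+q)}{\theta_1(n)},\qquad1\le q\le p,\quad n\in R.$$

**Lemma 3.5.** *For almost every $\xi$, all large $\mu$ and all $\lambda\in[\mu^2/2,\mu^2]$, we have $|\mathcal M\mathbf t|_2\ge|\mathbf t|_2$ for every $\mathbf t\in\mathbb R^R$.*

**Proof.** Fix $\mu$ and $\lambda$ with $d\ge1$, and write $\mathcal M=\sum_k\xi_kM_k$. At most $2pd$ indices $k$ occur. The entry $(M_k)_{qn}$ vanishes unless $|n-k|=q$, and in that case its modulus lies in $[\frac12,2]$.

Put $T_{kk'}=M_k^{\mathsf T}M_{k'}$. Its entry $T_{kk'}(n,n')$ has modulus at most $4$, and vanishes unless
$$1\le|n-k|=|n'-k'|\le p.\tag{3.8}$$
The diagonal entries of $\sum_kT_{kk}$ are at least $p/2$. Its other entries have modulus at most $4$, since only $k=(n+n')/2$ contributes. Hence
$$\mathcal M^{\mathsf T}\mathcal M\ge\Big(\frac p2-4d-\|S\|\Big)\mathrm{Id},\qquad S=\sum_{k\ne k'}\xi_k\xi_{k'}T_{kk'}.\tag{3.9}$$

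We use two standard facts, valid for each fixed $l\ge1$.

- *Decoupling* [6, Theorem 3.1.1]. The $L^l$ norm of $\|S\|$ is at most a constant times that of $\|\sum_{k\ne k'}\xi_k\xi'_{k'}T_{kk'}\|$, where $\xi'$ is an independent copy of $\xi$.
- *Matrix Khintchine inequality*, obtained by integrating the tail bound in [17, Theorem 1.5]. For fixed $d_1\times d_2$ matrices $B_k$, the $L^l$ norm of $\|\sum\xi_kB_k\|$ is at most $C_l\sqrt{\log(d_1+d_2)}$ times the larger of the norms of the block row and the block column formed by the $B_k$.

Apply the second fact in $\xi$ and then in $\xi'$, as in [7]. This bounds the $L^l$ norm of $\|S\|$ by $C_l\log p$ times the largest norm of four matrices. Each has the entries $\mathbf 1_{k\ne k'}T_{kk'}(n,n')$. In each, $n$ is a row index, $n'$ is a column index, and each of $k,k'$ is assigned to one of the two sides.

By (3.8), any three of the four indices leave at most two choices for the fourth. If $k$ and $k'$ are on the same side, the numbers of nonzero entries per row and per column are at most $2$ and $4pd$, in some order. Otherwise both numbers are at most $2d$. By Schur's test, all four norms are at most $C\sqrt{pd}$.

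Markov's inequality and (3.6) now show that $\|S\|>p/4$ has probability at most
$$\big(C_l\,\mu^{-\delta/4}\log\mu\big)^l .$$
Outside this event, (3.9) gives the conclusion.

For $\mu\in[i,i+1]$ and $\lambda\in[\mu^2/2,\mu^2]$, the pair $(p,R)$ takes at most $i^C$ values. Indeed, $R$ is determined by $\lfloor n_0\rfloor$ and by an interval in the set of eigenvalues of the $A_n$ below $4(i+1)^2$, and this set has polynomial size. Take $l$ large and apply the Borel–Cantelli lemma. $\square$

**Proof of Theorem 3.3.** Fix $\xi$ as in Lemma 3.5. Put $\lambda=\mu^2-c_0$ and $\eta=\sup_j\|h^j\|_{I_r}$. Note that $\|h^j\|\le2^{-j}\|h\|$.

*Step 1: localization.* Let $\chi(x)$ be a standard cutoff equal to $1$ on $[0,2r]$ and supported in $[0,3r]$. Put $z^j=\chi h^j$.

Let $k_0=(2r)^{-1/8}$, which grows like a positive power of $\mu$. Let $W^\flat$ be the part of (1.2) with $k\ge k_0$. For large $\mu$, the function $\alpha-\varepsilon W^\flat$ vanishes outside $I_r$. Since $(A-\alpha-\lambda)h^j=\Delta h^{j+1}$, inequality (2.4) gives
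$$e^j:=(A-\lambda)z^j-\Delta z^{j+1}=\varepsilon W^\flat z^j+O_{L^2}(\mu^C\eta).\tag{3.10}$$
In Fourier coefficients,
$$(W^\flat v)_q=\sum_{k\ge k_0}\xi_k\theta(k)\rho(k^8x)(v_{q+k}+v_{q-k}).\tag{3.11}$$

*Step 2: a weighted norm.* For $n\in\mathbb Z$, put
$$\bar k(n)=\max(k_0,|n|-p),\qquad w(n)=\theta(\bar k(n)),\qquad\|v\|_w=\sum_{n\ge1}w(n)\|v_n\|.$$
Then $\|v\|_w\le\mu^C\|v\|$.

For $s\ge t\ge3$ we have $\log^2(s+t)-\log^2s\le2t(\log s)/s\le2\log t$. Hence
$$\theta(s)\theta(t)\le\theta(s+t)\tilde\theta(t),\qquad\text{where }\tilde\theta(t)=t^2\theta(t).$$
Since $\bar k(n)\le\bar k(n\pm k)+k$, it follows that
$$\theta(k)w(n\pm k)\le w(n)\big(\tilde\theta(k)+\tilde\theta(\bar k(n\pm k))\big),\qquad k\ge k_0.$$
Moreover,
$$\sum_{k\ge k_0}\tilde\theta(k)+\sum_{m\in\mathbb Z}\tilde\theta(\bar k(m))\le e^{-c(\log\mu)^2}.$$
Thus (3.11) gives $\|W^\flat v\|_w\le Ce^{-c(\log\mu)^2}\|v\|_w$. With this $c$, define
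$$\mathcal N=\sup_j\|z^j\|_w<\infty,\qquad\Theta=\eta+e^{-c(\log\mu)^2}\mathcal N .$$
By (3.10),
$$\sup_j\|e^j\|_w\le\mu^C\Theta.\tag{3.12}$$

*Step 3: reduction to the traces of the resonant modes.* For every $n\ge1$,
$$\|z^j_n\|\le\tfrac12\|z^{j+1}_n\|+\mu^C\|e^j_n\|+C\mathbf 1_{n\in R}|\operatorname{tr}z^j_n|.\tag{3.13}$$
For $n\le n_0$ this follows from Lemma 3.4(c), and for $n\in R$ from Lemma 3.4(b), because $\Delta/\mu\to0$. For the remaining $n$ it follows from $\|(A_n-\lambda)^{-1}\|\le(2\Delta)^{-1}$.

Multiply (3.13) by $w(n)$, sum over $n\notin R$, and take the supremum in $j$. This gives
$$\sup_j\sum_{n\notin R}w(n)\|z^j_n\|\le\mu^C\Theta.\tag{3.14}$$
Next put
$$\mathcal N_1=\sup_j\sum_{n\in R}\theta_1(n)\|z^j_n\|,\qquad\mathbf t^j=\big(\theta_1(n)\operatorname{tr}z^j_n\big)_{n\in R}.$$
By (3.7), $\mu^{-C}w(n)\le\theta_1(n)\le w(n)$ on $R$. Therefore (3.12)–(3.14) give
$$\mathcal N\le\mu^C(\mathcal N_1+\Theta),\qquad\mathcal N_1\le C\sup_j|\mathbf t^j|_1+\mu^C\Theta.\tag{3.15}$$

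*Step 4: the low modes determine these traces.* Let $1\le q\le p$. A given mode $n=|q\pm k|$ occurs at most twice in (3.11), and always with $k\ge\bar k(n)$. Hence (3.10) and (3.14) give
$$e^j_q=\varepsilon\Sigma^j_q+O_{L^2}(\mu^C\Theta),\qquad\Sigma^j_q=\sum_{n\in R}\sum_\pm\pm\,\xi_{n\mp q}\,\theta(n\mp q)\,\rho\big((n\mp q)^8x\big)z^j_n .$$

Let $k=n\mp q$ with $n\in R$. On the support of $\rho(k^8x)$ we have $(\pi n)^2x^{2\gamma}\le1$ and $x^{(3-b)/2}\le Cn_0^{-4}$. On that support, Lemma 3.4(a) gives
$$|x^{-b/2}z^j_n-\operatorname{tr}z^j_n|\le C\mu^2n_0^{-4}\big(\|z^j_n\|+\|z^{j+1}_n\|+\|e^j_n\|\big).$$
Also $\theta(k)\int x^b\rho(k^8x)\,dx=c_\rho\theta_1(k)$, where $c_\rho=\int x^b\rho\,dx>0$. Consequently,
$$\Big|\int x^{b/2}\Sigma^j_q\,dx-c_\rho(\mathcal M\mathbf t^j)_q\Big|\le C\mu^2n_0^{-4}\mathcal N_1+\mu^C\Theta .$$
By the Cauchy–Schwarz inequality and $b\le2$,
$$\int x^{b/2+2}|\Sigma^j_q|\,dx\le C\sum_{n\in R}\theta(n)n^{-4(b+5)}\|z^j_n\|\le Cn_0^{-4}\mathcal N_1 .$$

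Since $q\le n_0$ and $\varepsilon\ne0$, Lemma 3.4(d) now yields
$$|(\mathcal M\mathbf t^j)_q|\le C\mu^2n_0^{-4}\mathcal N_1+\mu^C\Theta .$$
By Lemma 3.5,
$$|\mathbf t^j|_1\le\sqrt d\,|\mathcal M\mathbf t^j|_2\le Cp\mu^2n_0^{-4}\mathcal N_1+\mu^C\Theta.\tag{3.16}$$

*Step 5: conclusion.* We have $p\mu^2n_0^{-4}\le n_0^{-1}\to0$. Thus (3.15) and (3.16) give $\mathcal N_1\le\mu^C\Theta$, and then $\mathcal N\le\mu^C\Theta$. Since $\mu^Ce^{-c(\log\mu)^2}\to0$, it follows that $\mathcal N\le\mu^C\eta$.

Finally, $\mathfrak a(h)\le2\mu^2\|h\|^2$. By (2.5), the modes $n>N$ carry at most half of $\|h\|^2$. Hence
$$\|h\|\le2\sum_{n\le N}\|h_n\|\le\frac{2\mathcal N}{\theta(N)}+2N\eta\le e^{(\log\mu)^3}\eta .\qquad\square$$

## 4 Proof of Theorem 1.1

Fix $\xi$ such that Theorem 3.3 holds for every rational $\delta\in(0,\frac12)$, and fix one such $\delta$. We show that, for large $M$, no $f$ satisfies (3.1).

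Suppose that $f$ does. Put $L=L(M)$ and $D=M^{\delta/2}L$. Cover $[0,M]$ by $\lceil MD\rceil$ intervals of length at most $1/D$. We find $\mu\in[0,M]$ such that the spectral projection of $f$ onto $\{|\sqrt H-\mu|\le1/D\}$ has norm at least $M^{-C}$. Define
$$\psi(\zeta)=e^{-D^2(\zeta-\mu)^2}+e^{-D^2(\zeta+\mu)^2},\qquad h=\mathbf 1_{\{|\sqrt H-\mu|\le1/(6L)\}}\,\psi(\sqrt H)f .$$
Then
$$\|h\|\ge M^{-C},\qquad\|h-\psi(\sqrt H)f\|\le2e^{-M^\delta/36}.\tag{4.1}$$

For $j\le(\log M)^4$, consider the even entire function $\psi_j(\zeta)=(\zeta^2-\mu^2)^j\psi(\zeta)$. Moving the contour to $\operatorname{Im}\zeta=\pm1/D$ gives
$$|\widehat{\psi_j}(t)|\le M^{C(j+1)}e^{-|t|/D}.$$
In the formula
$$\psi_j(\sqrt H)f=\frac1{2\pi}\int_{\mathbb R}\widehat{\psi_j}(t)\cos(t\sqrt H)f\,dt,$$
we use Theorem 3.1 for $|t|\le M^{\delta/2}D$, and the bound $\|\cos(t\sqrt H)f\|\le1$ elsewhere. Together with (4.1), this gives
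$$\|(H-\mu^2)^jh\|_{I_{r(M)}}\le M^{C(j+1)}e^{-M^{\delta/2}},\qquad j\le(\log M)^4.\tag{4.2}$$

The case $j=0$, combined with (2.1) and (4.1), shows that
$$\|h\|^2\le2r(M)\,\mathfrak a(h)\le2r(M)(\mu+1)^2\|h\|^2 .$$
Since $r(M)\to0$, the number $\mu$ is large when $M$ is large.

As $\mu\le M$, we have $L(\mu)\le L$ and $I_{r(\mu)}\subset I_{r(M)}$. Moreover, $|\zeta-\mu|\le1/(6L)$ implies $|\zeta^2-\mu^2|\le\mu/(2L(\mu))$. Hence Theorem 3.3 applies to $h$, with $\Delta=\mu/L(\mu)\ge M^{-C}$.

We use (4.2) for $j\le(\log M)^4$, and $\|h^j\|\le2^{-j}\|h\|$ for larger $j$. This gives
$$\|h\|\le e^{(\log M)^3}\max\Big\{e^{C(\log M)^5-M^{\delta/2}},\ 2^{-(\log M)^4}\|h\|\Big\},$$
which contradicts (4.1) for large $M$.

With $\Lambda=M^2$, we have proved
$$\mathcal C(\Lambda)\le\exp\big(\Lambda^{\frac{1+\gamma}4+\frac{3\delta}2}\big)\quad\text{for all large }\Lambda.$$
Since $\mathcal C$ is nondecreasing and $\delta$ can be taken arbitrarily small, (1.3) follows.

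We conclude with Miller's form [15] of the Lebeau–Robbiano argument. If $H\ge0$ is self-adjoint and $\mathcal C(\Lambda)\le Ce^{C\Lambda^\kappa}$ with $0<\kappa<1$, then (2.6) holds for every $T>0$, and
$$K_0(T)\le C\exp\big(CT^{-\kappa/(1-\kappa)}\big),\qquad 0<T\le1.$$
For $\gamma<3$, we may take $\kappa<1$ arbitrarily close to $(1+\gamma)/4$. Lemma 2.2 then gives null controllability and (1.4). $\square$

## 5 Proof of Theorem 1.2

In this section the constants depend only on $a$ and $\gamma$. How large $\Lambda$ must be may also depend on $\alpha$.

Put $\kappa=(1+\gamma)/4$, $d=\dim E_\Lambda$ and $k=\lceil c_1\Lambda^\kappa\rceil$, where $c_1>0$ will be chosen small. For $f\in E_\Lambda$ and $0\le i\le k$, define
$$f^j=(1+H/\Lambda)^jf,\qquad x_i=\frac a2\Big(1+\frac ik\Big),\qquad Q_i(f)=\sum_{j=0}^{2k-i}\|f^j\|^2_{H^1(I_{x_i})}.$$
The $Q_i$ are nonnegative quadratic forms on $E_\Lambda$, and $Q_{i+1}\le Q_i$. By (2.2) and (2.3),
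$$Q_0(f)\le C\Lambda\,16^k\|f\|^2.\tag{5.1}$$

*Step 1: contraction on a subspace of small codimension.* Fix $i<k$ and put $J=2k-i$. Let $\zeta(x)$ be $0$ for $x\le x_i$, equal to $1$ for $x\ge x_{i+1}$, and linear in between. Since $Hf^j=\Lambda(f^{j+1}-f^j)$,
$$\langle Hf^j,\zeta^2f^j\rangle\le\frac\Lambda2\big(\|\zeta f^{j+1}\|^2-\|\zeta f^j\|^2\big).$$
Insert this in (2.3) and sum over $j<J$. The right side telescopes. Using (2.2) and $A\ge1$, we get
$$Q_{i+1}(f)\le C\Lambda\|f^J\|^2_{I_{x_i}}+Ck^2\sum_{j<J}\|f^j\|^2_{I_{x_i}\setminus I_{x_{i+1}}}.\tag{5.2}$$

Let $0<\epsilon<1$. Divide $I_{x_i}$ into at most $C\epsilon^{-2}\Lambda$ rectangles of diameter at most $\epsilon\Lambda^{-1/2}$. Divide the slab $I_{x_i}\setminus I_{x_{i+1}}$ into at most $C\epsilon^{-2}k$ rectangles of diameter at most $\epsilon/k$.

Require that $f^J$ have mean zero on each rectangle of the first family. Require also that each $f^j$, $j<J$, have mean zero on each rectangle of the second. These are at most $C\epsilon^{-2}(\Lambda+k^2)$ linear conditions on $f$. Under them, (5.2) and Poincaré's inequality give
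$$Q_{i+1}(f)\le C\epsilon^2Q_i(f).$$

Fix $\epsilon$ so that $C\epsilon^2\le e^{-10}$. By Lemma 2.1, $d\ge c\Lambda^{2\kappa}$, and $2\kappa>1$. We can therefore fix $c_1$ so that the number of conditions is at most $d/2$ for all large $\Lambda$.

*Step 2: determinants.* Compute determinants in an $L^2(I)$-orthonormal basis of $E_\Lambda$. We claim that
$$\det Q_{i+1}\le e^{-5d}\det Q_i .$$
If $Q_i$ is degenerate, both sides vanish. Otherwise, all eigenvalues of $Q_{i+1}$ relative to $Q_i$ are at most $1$. By Step 1 and the min–max principle, at least $d/2$ of them are at most $e^{-10}$. This proves the claim.

By (5.1), the least eigenvalue of $Q_k$ is therefore at most
$$(\det Q_k)^{1/d}\le C\Lambda\,16^ke^{-5k}\le e^{-2k}$$
for large $\Lambda$. Hence there is $f\in E_\Lambda$ with
$$\|f\|=1,\qquad\|f^j\|_\omega\le e^{-k}\quad(0\le j\le k).\tag{5.3}$$
The case $j=0$ proves (1.5).

*Step 3: the heat flow.* Expand $H^j=\Lambda^j\big((1+H/\Lambda)-1\big)^j$. Then (5.3) gives $\|H^jf\|_\omega\le e^{-k}(2\Lambda)^j$ for $j\le k$. For $j>k$ we have $\|H^jf\|\le\Lambda^j\le e^{-k}(3\Lambda)^j$. Summing the exponential series, we obtain
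$$\|e^{-tH}f\|_\omega\le e^{-k+3t\Lambda},\qquad t\ge0 .$$
On the other hand, $\|e^{-TH}f\|\ge e^{-T\Lambda}$. By (2.6), for all large $\Lambda$ and all $T>0$,
$$K_0(T)\ge T^{-1/2}\exp\big(c_1\Lambda^\kappa-4T\Lambda\big).\tag{5.4}$$

If $\gamma>3$, or if $\gamma=3$ and $T<c_1/4$, let $\Lambda\to\infty$ in (5.4). This gives $K_0(T)=\infty$.

If $\gamma<3$ and $T$ is small, take $\Lambda=(c_1/(8T))^{1/(1-\kappa)}$. Then
$$K_0(T)\ge\exp\big(cT^{-\kappa/(1-\kappa)}\big),\qquad\frac\kappa{1-\kappa}=\frac{1+\gamma}{3-\gamma}.$$
Lemma 2.2 transfers these conclusions to (1.1). $\square$

## References

[1] G. Alessandrini, L. Rondi, E. Rosset, S. Vessella, The stability for the Cauchy problem for elliptic equations, Inverse Problems 25 (2009) 123004.

[2] K. Beauchard, P. Cannarsa, R. Guglielmi, Null controllability of Grushin-type operators in dimension two, Journal of the European Mathematical Society 16 (2014) 67–101.

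[3] K. Beauchard, L. Miller, M. Morancey, 2D Grushin-type equations: minimal time and null controllable data, Journal of Differential Equations 259 (2015) 5813–5845.

[4] V. Boulard, A. Hayat, E. Trélat, Minimal time for heat observability on almost-Riemannian surfaces, arXiv:2610.16568, 2026.

[5] P. Cannarsa, R. Guglielmi, Null controllability in large time for the parabolic Grushin operator with singular potential, in: Geometric Control Theory and Sub-Riemannian Geometry, Springer, 2014, 87–102.

[6] V. H. de la Peña, E. Giné, Decoupling: From Dependence to Independence, Springer, 1999.

[7] U. Haagerup, G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Mathematical Journal 71 (1993) 889–925.

[8] S. Huang, G. Wang, J. Yu, Observability and stabilizability for Grushin-type parabolic equations in the whole space, arXiv:2611.05821, 2026.

[9] D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in: Harmonic Analysis and Partial Differential Equations, University of Chicago Press, 1999, 223–239.

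[10] H. Koch, A. Rüland, M. Salo, On instability mechanisms for inverse problems, Ars Inveniendi Analytica (2021).

[11] A. Koenig, Non-null-controllability of the Grushin operator in 2D, Comptes Rendus Mathématique 355 (2017) 1215–1235.

[12] C. Laurent, M. Léautaud, Tunneling estimates and approximate controllability for hypoelliptic equations, arXiv:1703.10797, 2017.

[13] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, Communications in Partial Differential Equations 20 (1995) 335–356.

[14] P. Li, Harmonic sections of polynomial growth, Mathematical Research Letters 4 (1997) 35–44.

[15] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, Discrete and Continuous Dynamical Systems B 14 (2010) 1465–1485.

[16] H. Rauhut, Circulant and Toeplitz matrices in compressed sensing, Proceedings of SPARS'09, 2009.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.

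[18] R. Vanlaere, Observability properties of the singular Grushin equation, arXiv:2602.08044, 2026.

[19] R. Vanlaere, Minimal time of null-controllability of the multi-dimensional singular Grushin equation, arXiv:2611.19661, 2026.

[20] L. Yan, B. Wu, S. Lu, Y. Wang, Null controllability and inverse source problem for stochastic Grushin equation with boundary degeneracy and singularity, arXiv preprint, 2020.
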